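# Sharp Impossibility Thresholds for High Dimensional Supervised Learning with Unknown Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohban, Ishwar, Orten, Karl and Saligrama showed that, for two Gaussian classes in dimension $d$ with a fixed Bayes error, no learning rule beats a coin toss with $o(d)$ labeled samples. We determine how far this extends when the additive noise is unknown but symmetric and strongly log-concave, with condition number at most $\kappa$. Their model is the case $\kappa=1$. If $\kappa$ tends to infinity, however slowly, the coin toss persists for every polynomial sample size, even when both class means are known. For $1\ll\kappa\ll\sqrt{d/\log d}$, the minimax error tends to $1/2$ if and only if $n=d^{o(\kappa)}$, and to the Bayes error if and only if $n=d^{\omega(\kappa)}$. For $\kappa$ of order $d$, it tends to $1/2$ if and only if $n=e^{o(d)}$.

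## I. Introduction

In imaging and other sensing problems, a measurement is often modeled as a class-dependent signal plus high dimensional noise. Such a problem can be easy for someone who knows the model and hopeless for someone who must learn it. Rohban et al. [1] made this precise for $X=Yh+Z$, where $Z$ is white Gaussian noise and $h$ is an unknown unit vector. They held the Bayes error constant and proved that the minimax error tends to $1/2$ when $n/d\to0$. Unlike the lower bounds of VC theory, their result uses only well behaved distributions.

In the Gaussian model the range $n=o(d)$ cannot be enlarged, and sparsity of $h$ can remove the obstruction. Our aim is to find how long the coin toss lasts when the noise is still well behaved but its exact shape is unknown. We keep the location model and the constant Bayes error, and let the curvature of the noise log-density vary within a factor $\kappa$.

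There are two main findings. 1) *Impossibility:* no rule beats chance with $d^{o(\kappa)}$ samples if $1\ll\kappa\ll\sqrt{d/\log d}$, or with $e^{o(\kappa)}$ samples if $1\ll\kappa\le d$. This holds for an arbitrarily small positive Bayes error and for a known signal with one nonzero coordinate. 2) *Sharpness:* polynomial classifiers match the first bound throughout its range, and the second when $\kappa$ is of order $d$.

## II. Related Results from Log-Concave Learning

Minimax bounds for Gaussian classes with general covariance appear in [2]. In such models the Bayes rule is linear, so $n\gg d$ always suffices. We know of no earlier coin-toss bound for a log-concave location model beyond linear sample sizes.

Estimating a log-concave density to constant accuracy needs $2^{\Omega(\sqrt d)}$ samples by Goyal and Rademacher [3], and $2^{\Omega(d)}$ by Kur, Dagan and Rakhlin [4]. These bounds do not imply that classification is hard. The noise orthogonal to $h$ can be very hard to estimate while $\operatorname{sign}\langle h,x\rangle$ remains optimal. To force a coin toss, almost all of the information that separates two translates of one density must be hidden.

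Our constructions adapt two known ideas. Bizeul and Klartag [5] proved entropy bounds for Lipschitz functions that give the regression rate $\log d/\log n$ under Gaussian measure. Our first example places a similarly hard function inside a convex potential, which also requires control of its second derivatives. Our second example uses random facets, as do Nazarov [6], Klivans, O'Donnell and Servedio [7], and Eldan [8].

The upper bounds use polynomial approximation at the Gaussian rate under strongly log-concave measures. That result is not ours. It was announced by Bizeul and Klartag, appears in [9] and [10, Theorem 40], and rests on the work of Klartag and Putterman [11]. We include a proof of the form we need.

## III. Problem Formulation

**Location model:** Let $X=Yh+Z\in\mathbb R^d$, where $Y$ is uniform on $\{-1,+1\}$ and $Z$ is independent of $Y$ with an even density $f=e^{-V}$. We write $aI\preceq\nabla^2V\preceq bI$ when $V-a|x|^2/2$ and $b|x|^2/2-V$ are convex.

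**Constant difficulty parameter sets:** Fix $\alpha>0$ and put $P^*=Q(\alpha/2)$, where $Q$ is the standard Gaussian tail. For $\kappa\ge1$, let $\Theta_\kappa(\alpha)$ consist of the pairs $(h,f)$ with $|h|=1$, Bayes error exactly $P^*$, and
$$aI\preceq\nabla^2V\preceq\kappa aI\quad\text{for some }a>0 .$$
These sets increase with $\kappa$, and $\Theta_1(\alpha)$ is the set $\Theta_{\rm Sphere}(\alpha)$ of [1].

**Error probabilities:** A rule $\hat y$ is trained on $n\ge1$ independent labeled samples and tested on a fresh pair $(X_0,Y_0)$. The minimax error is
$$R(n,d,\kappa)=\inf_{\hat y}\ \sup_{\Theta_\kappa(\alpha)}\Pr(\hat y(X_0)\ne Y_0)\in[P^*,1/2].$$

**Goal:** We study $R$ as $d\to\infty$, with $n$ and $\kappa$ depending on $d$ and $\alpha$ fixed. The letter $C$ denotes absolute constants, and $c_\alpha,C_\alpha$ denote positive constants depending only on $\alpha$.

## IV. Main Results

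**Theorem 1.** *Suppose that $\kappa\to\infty$, $\kappa^2\log d=o(d)$, and $\limsup\frac{\log n}{\kappa\log d}\le\rho<\infty$. Then, with $c_0=1/1500$,*
$$\liminf R(n,d,\kappa)\ \ge\ Q\left(\frac\alpha2\sqrt{\frac{\rho}{\rho+c_0}}\right).$$

**Theorem 2.** *If $\kappa\to\infty$ and $\log n=o(\min\{\kappa,d\})$, then $R(n,d,\kappa)\to1/2$.*

Both lower bounds hold even if the learner is told that $h=e_1$.

**Theorem 3.** *For all $n,\kappa\ge1$, $d\ge2$ and integers $k\ge1$,*
$$R(n,d,\kappa)\le\min\left\{\frac12-c_\alpha\sqrt{\frac{k}{k+\kappa}},\ \ P^*+C_\alpha\sqrt{\frac\kappa k}\right\}+C\sqrt{\frac1n\binom{d+k}{k}} .$$
*The bound is achieved by empirical risk minimization over signs of polynomials of degree at most $k$.*

**Corollary 1.** *Let $\kappa\to\infty$ with $\kappa^2\log d=o(d)$, and put $\rho_d=\frac{\log n}{\kappa\log d}$. Then*
$$R\to\tfrac12\iff\rho_d\to0,\qquad\qquad R\to P^*\iff\rho_d\to\infty .$$
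*If $\rho_d\to\rho\in(0,1]$, then eventually $c_\alpha\sqrt\rho\le\frac12-R\le C_\alpha\sqrt\rho$.*

**Corollary 2.** *Let $\kappa\to\infty$ with $\kappa=O(d)$. For $R\to1/2$ it is sufficient that $\log n=o(\kappa)$, and necessary that $\log n=o(\kappa\log(2+d/\kappa))$. In particular, when $\kappa\asymp d$, we have $R\to1/2$ if and only if $\log n=o(d)$.*

**Corollary 3.** *$R(d^j,d,\kappa)\to1/2$ for every fixed integer $j\ge1$ if and only if $\kappa\to\infty$.*

Section VI contains the proofs.

## V. Discussion

For $\kappa=1$ and $n/d\to\tau$, the calculation in [1] gives the limiting error
$$Q\left(\frac\alpha2\sqrt{\frac{\tau}{\tau+4/\alpha^2}}\right).$$
Theorem 1 has the same form, with $\log n/(\kappa\log d)$ in place of $n/d$. Corollary 1 shows that this is the correct scale, and that the square-root growth of the advantage over chance is also correct.

Corollary 2 of [1] shows that prior knowledge about $h$ is necessary when samples are scarce. With unknown noise, even complete knowledge of $h$ is insufficient. Ill-conditioning alone is not the cause, since Gaussian noise with any covariance can be handled with $n\gg d$ samples.

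The two examples work as follows.

- In Theorem 1, the first noise coordinate is largely determined by a random function of the others, of degree proportional to $\kappa$. The Bayes rule subtracts this function, while a learner must treat it as extra noise. In high dimension its Hessian is so small that log-concavity survives.
- In Theorem 2, the potential is a smoothed maximum of exponentially many quadratics. Every fixed test sees almost exactly white Gaussian noise. Yet a short translation makes the density nearly disjoint from itself.

## VI. Proofs

We write $\gamma$ for standard Gaussian measure and TV for total variation distance. Let $B(\mu,t)$ be the Bayes error of $X=Yte_1+Z$ with $Z\sim\mu$. Then $|B(\mu,t)-B(\mu',t)|\le\mathrm{TV}(\mu,\mu')$.

We use the following standard facts [12]. Marginals preserve log-concavity and the bound $\nabla^2V\succeq aI$. That bound implies variance at most $1/a$ in each direction, and convolution with $N(0,sI)$ replaces $a$ by $a/(1+as)$. For Dudley's inequality, the concentration inequalities and the VC bound, see [13].

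### A. Two lemmas

**Lemma 1.** *Let $Z=(Z_1,W)$ have a positive log-concave density $f=e^{-V}$ with $J=\mathbb E|\partial_1V(Z)|<\infty$. For $r\ge0$ put $\omega(r)=\int\min\{f(x),f(x-re_1)\}\,dx$, so that $B(f,t)=\omega(2t)/2$. Then $\omega$ is continuous and log-concave, and*
$$1-\frac{rJ}2\le\omega(r)\le e^{-rJ/2},\qquad \mathbb E\operatorname{Var}(Z_1\mid W)\le2\int_0^\infty r\,\omega(r)\,dr .$$

*Proof.* The integrand defining $\omega$ is log-concave in $(x,r)$, so $\omega$ is log-concave. Let $\ell(w,y)$ be the length of the interval $\{x_1:f(x_1,w)>y\}$, for $y>0$. Then
$$\omega(r)=\iint(\ell-r)_+\,dy\,dw .$$
Thus $\omega$ is continuous and convex, $\omega(0)=1$, and $-\omega'(0+)=\int\max_{x_1}f\,dw=J/2$. Convexity and log-concavity give the first two inequalities.

Each interval contains a mode of $f(\cdot,w)$. Taking second moments about that mode gives $\mathbb E\operatorname{Var}(Z_1\mid W)\le\iint\ell^3/3$. Finally, $\int r\omega(r)\,dr=\iint\ell^3/6$. ∎

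As in [1], the lower bounds come from randomizing the parameter. The next lemma shows that it is enough to defeat each fixed classifier with overwhelming probability.

**Lemma 2.** *Let $\kappa\le d$, with $d$ large in terms of $\alpha$. Let $A$ be a random element and $\mathcal E$ an event of probability at least $1/10$. On $\mathcal E$, let $f_A=e^{-V_A}$ be an even density with $\frac12I\preceq\nabla^2V_A\preceq\frac\kappa2I$. Suppose there are a fixed law $\bar\mu$ and numbers $t_0,\varepsilon>0$ and $M\ge nd^2$ such that:*

1. *$B(f_A,t_0)\le P^*$ on $\mathcal E$;*
2. *for every measurable $\zeta:\mathbb R^d\to[0,1]$,*
$$\Pr\Big(\mathcal E\text{ and }\int\zeta f_A<\int\zeta\,d\bar\mu-\varepsilon\Big)\le e^{-M}.$$

*Then $R(n,d,\kappa)\ge\inf_{0<t\le t_0}B(\bar\mu,t)-\varepsilon-2/d$, even if $h=e_1$ is known.*

*Proof.* By Lemma 1, on $\mathcal E$ there is a unique $t_A\le t_0$ with $B(f_A,t_A)=P^*$. Let $\theta_A$ have signal $e_1$ and noise $Z/t_A$, where $Z\sim f_A$. Then $\theta_A\in\Theta_\kappa(\alpha)$.

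Since $\mathbb E(\partial_1V_A)^2=\mathbb E\,\partial_{11}V_A\le\kappa/2$, Lemma 1 gives $t_A\ge(1-2P^*)/\sqrt d$. Symmetry and Chebyshev's inequality give $P^*\le\Pr(Z_1<-t_A)\le t_A^{-2}$. So $\log t_A$ lies in a fixed interval of length at most $\log d$. Hence there are a deterministic $t\le t_0$ and an event $\mathcal E'\subset\mathcal E$, of probability at least $d^{-3}$, on which $t\le t_A\le te^{1/d^2}$.

The density $f_A$ decreases along rays. On $\mathcal E'$ we therefore have
$$t_A^df_A(t_Ax)\le e^{1/d}\,t^df_A(tx),$$
so $Z/t_A$ and $Z/t$ are within $1/d$ in total variation. The Hessian bounds also show that $f_A$ is at most $\kappa^{d/2}$ times the $N(0,2I)$ density. Consequently the law of the training set under $\theta_A$ is at most $(ed^{d/2})^nP_0$, where $P_0$ is its law under noise $N(0,2I/t^2)$.

Fix a training set and any internal randomness of the learner. For the resulting classifier $\hat y$, put
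$$\zeta(z)=\tfrac12\mathbf 1\{\hat y(e_1+z/t)=-1\}+\tfrac12\mathbf 1\{\hat y(-e_1+z/t)=1\}.$$
Its error under $\theta_A$ is at least $\int\zeta f_A-1/d$, and $\int\zeta\,d\bar\mu\ge B(\bar\mu,t)$.

Now draw $A$ conditionally on $\mathcal E'$ and draw the training set under $\theta_A$. Change measure to $P_0$, which does not depend on $A$, and apply assumption 2. The probability that the trained classifier has error below $B(\bar\mu,t)-\varepsilon-1/d$ is at most $d^3(ed^{d/2})^ne^{-M}\le1/d$. Averaging proves the claim. ∎

### B. Proof of Theorem 1

It suffices to treat $\rho>0$. Put $\lambda^2=c_0/\rho$ and $m=d-1$. Let $p$ be the largest odd integer not exceeding $\kappa/(300\lambda^2)$. Then $p\to\infty$ and $p^2\log d=o(d)$.

Let $A$ be a tensor with independent $N(0,1)$ entries, and define on $\mathbb R^m\setminus\{0\}$
$$F(w)=|w|^{-p}\sum_{i_1,\dots,i_p}A_{i_1\dots i_p}w_{i_1}\cdots w_{i_p}.$$
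This Gaussian field is odd and homogeneous of degree zero. Its covariance is $c(w,w')^p$, where $c(w,w')=\langle w,w'\rangle/(|w||w'|)$. We first modify $F$ on a small set to obtain global derivative bounds.

**Lemma 3.** *Fix $\delta>0$. With probability tending to one, there is an odd, $12\sqrt p$-Lipschitz function $\tilde F$ on $\mathbb R^m$ with $-\delta I\preceq\nabla^2\tilde F\preceq\delta I$. It can be chosen so that $\gamma(\tilde F\ne F)\to0$ in probability.*

*Proof.* Let $|w|=1$ and $j\le3$. The variance of a $j$th derivative of $F$ along unit vectors is a derivative of order $2j$ of $c^p$ on the diagonal. There $c=1$, its first derivatives vanish, and the other derivatives involved are bounded by absolute constants. By the chain rule, this variance is at most $Cp^j$.

The process $u^\top\nabla^2F(w)u$, indexed by unit vectors $u$ and $w$, thus has standard deviation at most $Cp$. Its increments have $L^2$ norm at most $Cp^{3/2}(|u-u'|+|w-w'|)$. Dudley's inequality bounds the expected supremum of its absolute value by $Cp\sqrt{m\log p}$. By homogeneity,
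$$\mathbb E\sup_{|w|\ge\sqrt m/4}\|\nabla^2F(w)\|\le Cp\sqrt{\frac{\log p}m}\to0 .$$
We may therefore assume that this supremum is at most $\eta=\delta/32$.

Consider the symmetric closed set
$$D=\{w:\ |w|\ge\sqrt m/2,\ \ |F(w)|\le\sqrt p,\ \ |\nabla F(w)|\le4\sqrt p\}.$$
For fixed $w$ we have $F(w)\sim N(0,1)$ and $|\nabla F(w)|^2\sim p\chi^2_{m-1}/|w|^2$. Hence $\gamma(D)\to1$ in probability, and we may assume that $D$ is nonempty.

Put $r=\sqrt p/\eta$, so that $1\le r\le\sqrt m/8$ for large $d$. Within distance $2r$ of $D$ we have $|\nabla F|\le6\sqrt p$. Within distance $r$ we have $|F|\le6r\sqrt p$. Treating pairs at distance at most $r$ and more than $r$ separately, we find that $F$ is $12\sqrt p$-Lipschitz on the $r$-neighborhood of $D$. Extend this restriction to a $12\sqrt p$-Lipschitz function $F_1$ on $\mathbb R^m$. For $x\in D$ and every $y$,
$$|F_1(y)-F(x)-\nabla F(x)\cdot(y-x)|\le\tfrac\delta2|y-x|^2. \tag{1}$$
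For $|y-x|\le r$ this is Taylor's theorem. Otherwise the left side is at most $16\sqrt p\,|y-x|\le16\eta|y-x|^2$.

We now use a regularization of Lasry–Lions type [14]. Let $F_2$ be the infimum of all $g\ge F_1$ such that $g-\delta|\cdot|^2/2$ is concave. Let $F_3$ be the supremum of all $g\le F_2$ such that $g+\delta|\cdot|^2/2$ is convex. The two paraboloids in (1) show that both are finite and equal $F$ on $D$. Both operations are monotone and commute with translations and with adding constants, so they preserve the Lipschitz bound.

By construction, $F_2-\delta|\cdot|^2/2$ is concave and $F_3+\delta|\cdot|^2/2$ is convex. For each vector $v$, the function
$$\tfrac12F_3(\cdot+v)+\tfrac12F_3(\cdot-v)-\tfrac\delta2|v|^2$$
is therefore a competitor in the definition of $F_3$, and so is at most $F_3$. This says that $F_3-\delta|\cdot|^2/2$ is concave. Take $\tilde F$ to be the odd part of $F_3$. ∎

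*The noise.* Fix $\varepsilon\in(0,P^*)$. Let $\psi(y)=y^2/2$ for $|y|\le K$ and $\psi(y)=K|y|-K^2/2$ otherwise. Choose $K$ so that the density proportional to $e^{-\psi}$ is within $\varepsilon/2$ of $N(0,1)$ in total variation. Apply Lemma 3 with $\delta=1/(2\lambda K)$, put $\sigma=\lambda\sqrt p$, and define $f_A=e^{-V_A}$ by
$$V_A(x_1,w)=\tfrac12(x_1^2+|w|^2)+\psi\big(\sigma x_1-\lambda\tilde F(w)\big)+\text{const}.$$
This function is even and has a Lipschitz gradient. Almost everywhere,
$$\nabla^2V_A=I+\psi''\,vv^\top-\lambda\psi'\,\nabla^2\tilde F,\qquad v=(\sigma,-\lambda\nabla\tilde F).$$
Its eigenvalues lie between $\frac12$ and $\frac32+145\lambda^2p$, and the latter is at most $\kappa/2$ for large $d$.

Let $\mu_A$ be the law, for fixed $A$, of
$$\Big(\frac{\lambda F(W)+\xi}{\sigma},\ W\Big),\qquad W\sim N(0,I_m),\quad \xi\sim N(0,1)\text{ independent}.$$
We obtain $f_A$ from $\mu_A$ in three steps. Replacing $F$ by $\tilde F$ costs $\gamma(F\ne\tilde F)$ in total variation. Giving $\xi$ the density proportional to $e^{-\psi}$ costs at most $\varepsilon/2$. Reweighting by $e^{-x_1^2/2}$ costs at most the mean of $1-e^{-x_1^2/2}$, which tends to zero in probability because $\sigma\to\infty$. So the event $\mathcal E$ that $\tilde F$ exists and $\mathrm{TV}(f_A,\mu_A)\le\varepsilon$ has probability tending to one.

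*The Bayes error.* We have $B(\mu_A,t)=Q(\sigma t)$. Thus assumption 1 of Lemma 2 holds with $t_0=Q^{-1}(P^*-\varepsilon)/\sigma$. Since $F(w)\sim N(0,1)$ for each $w$, the average of $\mu_A$ over $A$ is
$$\bar\mu=N\big(0,(1+\lambda^2)/\sigma^2\big)\otimes N(0,I_m),\qquad B(\bar\mu,t)=Q\big(\sigma t/\sqrt{1+\lambda^2}\big).$$

*Concentration.* For two tensors, $\mathrm{TV}(\mu_A,\mu_{A'})\le\lambda\|F-F'\|_{L^2(\gamma)}$. The squared norm of the linear map $A\mapsto F\in L^2(\gamma)$ is the top eigenvalue of the kernel $c^p$. This is at most the Hilbert–Schmidt norm
$$\big(\mathbb E\,c(W,W')^{2p}\big)^{1/2}\le(2p/m)^{p/2}\le d^{-p/4},$$
where $W'$ is an independent copy of $W$. Gaussian concentration gives, for each $\zeta$ with values in $[0,1]$,
$$\Pr\Big(\int\zeta\,d\mu_A<\int\zeta\,d\bar\mu-\varepsilon\Big)\le e^{-M},\qquad M=\frac{\varepsilon^2d^{p/4}}{2\lambda^2}.$$
So assumption 2 holds with $2\varepsilon$ in place of $\varepsilon$. Since $p/4\sim\frac54\rho\kappa$ and $\kappa\to\infty$, eventually $M\ge nd^2$. Lemma 2 yields
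$$\liminf R\ge Q\left(\frac{Q^{-1}(P^*-\varepsilon)}{\sqrt{1+c_0/\rho}}\right)-2\varepsilon .$$
Let $\varepsilon\to0$. ∎

### C. Proof of Theorem 2

By monotonicity we may assume $\kappa\le d$. Theorem 1 covers subsequences with $\kappa\le d^{1/4}$, so assume $\kappa>d^{1/4}$.

Fix $s\in(0,1/2)$ and $0<\varepsilon<\min\{0.01,P^*/2\}$. Large constants $K,L\ge1$ will be chosen below. We construct the noise in dimension $m=\lfloor\kappa/(4L)\rfloor$ and append $d-m$ independent standard Gaussian coordinates. Appending them preserves the assumptions of Lemma 2, since a test $\zeta$ can be averaged over them.

*Random facets.* Let $q(u)=\Pr(|\langle a,e_1\rangle|\ge u)$ for $a$ uniform on $S^{m-1}$. The density $-q'$ is proportional to $(1-u^2)^{(m-3)/2}$. Hence $q(u)=(1-u^2)^{m/2+o(m)}$, locally uniformly on $(0,1)$. Inserting the factor $z/u\ge1$ in $\int_u^1(1-z^2)^{(m-3)/2}dz$ gives $-q'(u)\ge(m-1)u\,q(u)$. So $q(u)e^{mu^2/4}$ is nonincreasing.

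Let $A=(a_1,\dots,a_N)$ consist of $N=\lceil1/q(s)\rceil$ independent uniform unit vectors. Put
$$U(x)=\frac{\max_i\langle a_i,x\rangle^2}{4s^2},\qquad S(x)=m\Big(s^2-\frac{\max_i\langle a_i,x\rangle^2}{|x|^2}\Big)\le ms^2 .$$
For fixed $x\ne0$ and $y\ge0$, independence and the union bound respectively give
$$\Pr(S(x)\ge y)\le\exp(-e^{y/4}),\qquad\Pr(S(x)\le-y)\le2e^{-y/4}. \tag{2}$$

Let $\tilde U(x)=\min_y\{U(y)+Lm|x-y|^2/2\}$ be the Moreau envelope of $U$. It is even and satisfies $0\preceq\nabla^2\tilde U\preceq LmI$. By convexity, almost everywhere
$$0\le U-\tilde U\le\frac{|\nabla U|^2}{2Lm}\le\frac{|x|^2}{8s^4Lm}. \tag{3}$$
Set $V_0=|x|^2/4+U$ and $V_1=|x|^2/4+\tilde U$. Let $\mu_A\propto e^{-V_0}$ and $f_A\propto e^{-V_1}$. Then $f_A$ satisfies the Hessian bounds of Lemma 2.

*Comparison with a Gaussian.* Up to normalization, the densities of $\mu_A$ and $f_A$ relative to $\gamma$ are
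$$u_0=\exp\Big(\frac{S|x|^2}{4s^2m}\Big),\qquad u_1=u_0e^{U-\tilde U}.$$
Let $v=\exp([S]_K/(4s^2))$, where $[S]_K$ is $S$ clipped to $[-K,K]$. By rotational symmetry, $\bar v=\mathbb E_Av(x)$ does not depend on $x$. By (2), it is bounded below by a positive constant depending only on $s$.

Draw $x\sim\gamma$ independently of $A$. Then $|x|^2$ is independent of $S$, and
$$\mathbb E[u_0^{3/2}\mid S]=\Big(1-\frac{3S}{4s^2m}\Big)^{-m/2}\le e^{3S_+/(4s^2)}.$$
By (2), $u_0$ and $v$ are bounded in $L^{3/2}$, uniformly in $m$ and $K$. On $\{|S|\le K\}$ their difference tends to zero in probability, because $|x|^2/m\to1$. Combining this with (2), (3) and Hölder's inequality, we can make
$$\limsup_{m\to\infty}\ \mathbb E\big(|u_0-v|+|u_1-v|\big) \tag{4}$$
as small as we wish by choosing $K$ and $L$ large.

The value $v(x)$ depends only on those $a_i$ with $|\langle a_i,x\rangle|\ge s'|x|$, where $s'=\sqrt{s^2-K/m}$. For $\zeta$ with values in $[0,1]$, replacing one $a_i$ therefore changes $\int\zeta v\,d\gamma$ by at most $2e^{K/(4s^2)}q(s')$. We have $Nq(s')^2=N^{-1+o(1)}$. So for each fixed $y>0$ and all large $m$, the bounded differences inequality gives
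$$\Pr\Big(\Big|\int\zeta\,\frac v{\bar v}\,d\gamma-\int\zeta\,d\gamma\Big|>y\Big)\le e^{-\sqrt N}. \tag{5}$$

Apply Markov's inequality to (4), and use (5) with $\zeta=1$ to control the normalizations. For suitable $K$ and $L$ we obtain an event $\mathcal E_1$, of probability at least $0.99$, on which $\mu_A$, $f_A$ and $(v/\bar v)\gamma$ are pairwise within $\varepsilon$ in $L^1$. By (5), assumption 2 of Lemma 2 holds on any subevent of $\mathcal E_1$, with $\bar\mu=\gamma$, tolerance $2\varepsilon$ and $M=\sqrt N$. Since $\log N\asymp\kappa>d^{1/4}$ and $\log n=o(\kappa)$, eventually $M\ge nd^2$.

*The Bayes error.* For $x\sim\gamma$, (2) shows that $U(x)/m\to1/4$ in probability. Now draw $A$ and then $Z\sim\mu_A$. Since $v/\bar v$ is bounded, the comparison on $\mathcal E_1$ gives $U(Z)\ge m/9$ with probability at least $0.97$ for large $m$. In that case, because $\langle x,\nabla U\rangle\ge0$,
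$$|\nabla V_0(Z)|\ge|\nabla U(Z)|=\frac{\sqrt{U(Z)}}s\ge\frac{\sqrt m}{3s}.$$

Averaged over $A$, the law of $\nabla V_0(Z)$ is rotation invariant. Its direction is thus uniform and independent of its length. The first coordinate of that direction exceeds $1/(10\sqrt m)$ in absolute value with probability at least $0.9$. Hence $|\partial_1V_0(Z)|\ge1/(30s)$ with probability at least $3/4$. By Markov's inequality, the event
$$\mathcal E_2=\Big\{\int|\partial_1V_0|\,d\mu_A\ge\frac1{60s}\Big\}$$
has probability at least $1/2$.

Put $t_0=60s\log(1/P^*)$. On $\mathcal E=\mathcal E_1\cap\mathcal E_2$, Lemma 1 gives $B(\mu_A,t_0)\le P^*/2$, and so $B(f_A,t_0)\le P^*$. Lemma 2 yields $\liminf R\ge Q(t_0)-2\varepsilon$. Let $s,\varepsilon\to0$. ∎

### D. Proof of Theorem 3

**Lemma 4** (see [9], [10])**.** *Let $\nu$ have density $e^{-U}$ with $U-|x|^2/2$ convex, and let $F$ be Lipschitz. For every $k\ge1$ there is a polynomial $P$ of degree at most $k$ with*
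$$\int(F-P)^2d\nu\le\frac4k\int|\nabla F|^2d\nu .$$

*Proof.* Let $X\sim\nu$ and $X_s=X+\sqrt s\,G$, with $G$ an independent standard Gaussian. The law $\nu_s=e^{-U_s}$ of $X_s$ satisfies $\nabla^2U_s\succeq I/(1+s)$. For nonzero $\varphi$ of polynomial growth put
$$\varphi_s(y)=\mathbb E[\varphi(X)\mid X_s=y],\qquad a(s)=\int\varphi_s^2\,d\nu_s,\qquad b(s)=\int|\nabla\varphi_s|^2d\nu_s .$$
Let $H=\int\|\nabla^2\varphi_s\|_{\rm HS}^2\,d\nu_s$ and $T=\int\langle\nabla^2U_s\nabla\varphi_s,\nabla\varphi_s\rangle\,d\nu_s$. By [11, Proposition 2.3 and (32)–(34)],
$$a'=-b,\qquad b'=-H-2T,\qquad b^2\le a(H+T).$$
Since $T\ge b/(1+s)$, both $(1+s)^2b$ and $(1+s)b/a$ are nonincreasing. The second fact says that $\log a$ is convex in $\log(1+s)$. For $\varphi\in H^1(\nu)$, both $a$ and $b$ are continuous at $s=0$ [11, Lemma 2.5]. In particular, $\|\nabla F_s\|_{L^2(\nu_s)}\le\|\nabla F\|/(1+s)$, where unmarked norms are in $L^2(\nu)$.

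Let $P$ be the orthogonal projection of $F$ onto polynomials of degree at most $k$, and take $\varphi=F-P$, which we may assume nonzero. With $\delta=s^{-1/2}$ and $z=\delta X+G$,
$$\varphi_s(X_s)=\frac{\int\varphi(x)e^{\delta z\cdot x-\delta^2|x|^2/2}\,d\nu(x)}{\int e^{\delta z\cdot x-\delta^2|x|^2/2}\,d\nu(x)} .$$
Expand the numerator in $\delta$ with $z$ fixed. The terms of order at most $k$ vanish by orthogonality. Bound the remainder using the Gaussian tails of $\nu$, and the denominator by Jensen's inequality. For small $\delta$ the ratio is then at most $C'\delta^{k+1}(1+|z|)^{k+1}e^{C'\delta^2|z|^2}$ in absolute value, with $C'$ independent of $\delta$ and $z$. Thus $a(s)=O(s^{-k-1})$ as $s\to\infty$.

A convex function that is bounded above on a half-line $[0,\infty)$ is nonincreasing. It follows that $a(s)\le(1+s)^{-k}\|\varphi\|^2$ for all $s$. Integration by parts gives $\int_0^\infty b(s)(1+s)^{k/2}ds\le2\|\varphi\|^2$. Polarizing $a'=-b$ and applying Cauchy–Schwarz,
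$$\|\varphi\|^2=\int F\varphi\,d\nu=\int_0^\infty\!\!\int\nabla F_s\cdot\nabla\varphi_s\,d\nu_s\,ds\le\|\nabla F\|\int_0^\infty\frac{\sqrt{b(s)}}{1+s}\,ds\le\frac{2}{\sqrt k}\|\nabla F\|\,\|\varphi\|.\qquad∎$$

Signs of polynomials of degree at most $k$ have VC dimension at most $\binom{d+k}k$, which accounts for the last term in Theorem 3. It remains to find, for each parameter, polynomials that achieve the two bounds inside the minimum.

After a rotation and a scaling we may assume $I\preceq\nabla^2V\preceq\kappa I$ and $h=te_1$. Write $Z=(Z_1,W)$. We have $\omega(2t)=2P^*$, so log-concavity gives $\omega(r)\le(2P^*)^{r/(2t)}$ for $r\ge2t$. Lemma 1 and Chebyshev's inequality then give
$$\mathbb E\operatorname{Var}(Z_1\mid W)\le C_\alpha t^2,\qquad t\,\mathbb E|\partial_1V|\le\log\frac1{2P^*},\qquad t^2\le\frac1{2P^*}. \tag{6}$$

*Beating chance.* Let $F(w)=\mathbb E[Z_1\mid W=w]$, so that $\nabla F=-\operatorname{Cov}(Z_1,\nabla_wV\mid W)$. A convex function with $\kappa$-Lipschitz gradient satisfies
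$$|\nabla V(z)-\nabla V(z')|^2\le\kappa\,\langle\nabla V(z)-\nabla V(z'),z-z'\rangle .$$
Average this over two conditionally independent copies of $Z$ given $W$. Integration by parts gives $\operatorname{Cov}(Z_1,\partial_1V\mid W)=1$, so $\operatorname{tr}\operatorname{Cov}(\nabla V\mid W)\le\kappa$. Therefore
$$|\nabla F|^2\le\kappa\operatorname{Var}(Z_1\mid W)\le\kappa .$$

Apply Lemma 4 to the law of $W$. By (6), there is a polynomial $P$ of degree at most $k$ such that $\xi=Z_1-P(W)$ satisfies
$$\sigma^2:=\mathbb E\xi^2\le C_\alpha t^2(1+4\kappa/k).$$
Since $\Pr(|\xi|\le2\sigma)\ge3/4$, some interval $(b-t,b+t]$ contains $\xi$ with probability at least $\frac34(1+2\sigma/t)^{-1}$. The rule $\operatorname{sign}(x_1-P(w)-b)$ has error
$$\frac12-\frac12\Pr(b-t<\xi\le b+t)\le\frac12-c_\alpha\sqrt{\frac k{k+\kappa}} .$$

*Approaching the Bayes error.* The mixture of the class densities $f_\pm=f(\cdot\mp h)$ need not be log-concave, so we work with the envelope
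$$g(x)=e^{-U(x)}=\max_{r\in\mathbb R}f(x-rh)e^{-r^2/2}.$$
Because $|x|^2\le(1+t^2)(|x-rh|^2+r^2)$, the function $V(x-rh)+r^2/2-|x|^2/(2+2t^2)$ is jointly convex. Hence $U-|x|^2/(2+2t^2)$ is convex. Also
$$g(x)\le f(x)+t\int e^{-r^2/2}|\partial_1f(x-rh)|\,dr,$$
so $\int g\le C_\alpha$ by (6).

The functions $\Delta_\pm=V(\cdot\mp h)+\frac12-U$ are nonnegative, and $\kappa|x|^2/2-\Delta_\pm$ is convex. Evaluating $\Delta_\pm$ at $x-\nabla\Delta_\pm(x)/\kappa$ shows that $|\nabla\Delta_\pm|^2\le2\kappa\Delta_\pm$ almost everywhere. Thus $|\nabla e^{-\Delta_\pm}|^2\le\kappa/e$, and
$$G=\frac{f_+-f_-}g=\sqrt e\,\big(e^{-\Delta_+}-e^{-\Delta_-}\big)$$
is $2\sqrt\kappa$-Lipschitz. Its sign is the Bayes rule.

For any polynomial $P$, the excess error of $\operatorname{sign}P$ is
$$\frac12\int|G|\,\mathbf 1\{\operatorname{sign}P\ne\operatorname{sign}G\}\,g\le\frac12\int|G-P|\,g .$$
Apply Lemma 4 to $g/\int g$, after scaling by $\sqrt{1+t^2}\le C_\alpha$. It gives a polynomial of degree at most $k$ for which the right side is at most $C_\alpha\sqrt{\kappa/k}$. ∎

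### E. Proofs of the corollaries

For Corollary 1, pass to a subsequence on which $\rho_d\to\rho\in[0,\infty]$. Theorem 1 gives $R\to1/2$ if $\rho=0$ and $\liminf R>P^*$ if $\rho<\infty$. For $0<\rho<\infty$ it also gives $\frac12-R\le C_\alpha\sqrt\rho$ eventually. If $\rho>0$, use Theorem 3 with $k=\lfloor\log n/(2\log(d+1))\rfloor$. Then $\binom{d+k}k\le(d+1)^k\le\sqrt n$ and $k/\kappa\to\rho/2$, which gives the remaining claims.

In Corollary 2, sufficiency is Theorem 2. Suppose that $\log n\ge b\kappa\log(2+d/\kappa)$ along a subsequence, for some $b>0$. Take $k=\lceil\delta\kappa\rceil$. If $\delta$ is small in terms of $b$, then eventually
$$\log\binom{d+k}k\le k\log(e+ed/k)\le\tfrac12\log n .$$
Theorem 3 then keeps $R$ away from $1/2$.

For Corollary 3, if $\kappa\to\infty$, apply Theorem 1 with $\min\{\kappa,d^{1/4}\}$ in place of $\kappa$ and $\rho=0$. If $\kappa$ is bounded along a subsequence, apply Theorem 3 with $k=1$ and $n=d^2$. ∎

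## VII. Concluding Remarks

At a fixed Bayes error, uncertainty about the shape of smooth, strongly log-concave noise extends the coin-toss range from $o(d)$ samples to $d^{o(\kappa)}$, and to $e^{o(d)}$ once $\kappa$ is of order $d$. The threshold is sharp for $1\ll\kappa\ll\sqrt{d/\log d}$ and for $\kappa\asymp d$. Between these ranges, our bounds on $\log n$ differ by the factor $\log(2+d/\kappa)$, and we do not know which is correct. We have not optimized $c_0$ or determined the exact limiting error at finite $\rho$.

## References

[1] M. H. Rohban, P. Ishwar, B. Orten, W. C. Karl and V. Saligrama, "An impossibility result for high dimensional supervised learning," arXiv:1301.6915.

[2] S. Minsker, M. Ndaoud and Y. Shen, "Minimax supervised clustering in the anisotropic Gaussian mixture model: A new take on robust interpolation," arXiv:2111.07041.

[3] N. Goyal and L. Rademacher, "Learning convex bodies is hard," arXiv:0904.1227.

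[4] G. Kur, Y. Dagan and A. Rakhlin, "Optimality of maximum likelihood for log-concave density estimation and bounded convex regression," arXiv:1903.05315.

[5] P. Bizeul and B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv:2509.10355.

[6] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Springer, 2003.

[7] A. Klivans, R. O'Donnell and R. Servedio, "Learning geometric concepts via Gaussian surface area," *Proc. FOCS*, 2008.

[8] R. Eldan, "A polynomial number of random points does not determine the volume of a convex body," arXiv:0903.2634.

[9] "Gaussian-rate polynomial approximation for strongly log-concave measures," arXiv:2612.44755.

[10] "Learning a distribution can be exponentially easier than learning its score," arXiv:2612.27425.

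[11] B. Klartag and E. Putterman, "Spectral monotonicity under Gaussian convolution," arXiv:2107.09496.

[12] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[14] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.
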